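# Jackknife Model Averaging Can Fail for Quantile Regression, and $\sqrt p$ Quantile Levels Repair It: The Gaussian Design Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackknife model averaging for quantile and composite quantile regression is known to be asymptotically optimal for the total prediction error, which includes the irreducible noise. We determine its regret in the excess error, up to logarithmic factors. We assume Gaussian regressors, independent errors with a positive Lipschitz density, and $K$ separated quantile levels bounded away from 0 and 1. The candidates form polylogarithmically many nested sequences and have at most $p$ regressors, where $K^2p\le n^{1-\gamma}$. We prove an oracle inequality with leading constant $1+o(1)$ and remainder $(1+p/K^2)^{1/3}/n$. A matching lower bound holds whenever $p/K^2$ exceeds a power of $\log n$. In particular, for fixed $K$ there are candidate sets on which, with probability tending to one, jackknife averaging is worse than jackknife selection by a power of $n$. Up to logarithms, $\sqrt p$ levels are necessary and sufficient to bring the worst-case remainder down to $1/n$.

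## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) estimates one conditional quantile at a time. Composite quantile regression (CQR), studied by Zou and Yuan (2008), fits $K$ quantiles with a common slope. Its usual justification is a constant-factor gain in efficiency.

When the regressors are in doubt, one can average several candidate models instead of selecting one. For least squares, Hansen (2007) chose the weights by a Mallows criterion, and Hansen and Racine (2012) chose them by delete-one cross-validation, which is called jackknife model averaging (JMA). Both proved optimality in the sense of Li (1987). For nested candidates, Peng, Li and Yang (2023) showed that Mallows averaging attains the best risk over the whole simplex under mild conditions.

Lu and Su (2015) carried JMA over to quantile regression, and Wang and Zou (2019) to CQR. They proved that the prediction error of JMA, divided by that of the best weights, tends to one. Both errors contain the irreducible noise, so this conclusion holds for any weights that give a consistent forecast, however slowly it converges. Gu, Liu and Zhang (2025) and the preprint arXiv:2612.33128 subtract the noise and prove optimality results when all candidates are misspecified. Yu, Zhang and Liang (2024) treat cross-validation weights for general losses. These papers give sufficient conditions. They do not determine how much is lost by estimating the weights, or how the loss depends on $K$.

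There is reason to expect a different answer from least squares. Delete-one methods behave irregularly for the median (Stone, 1977; Efron, 1982), and El Karoui and Purdom (2018) observed erratic jackknife variances in $L_1$ regression. When the dimension is proportional to $n$, Gibbs, Cherian and Candès (2025) study delete-one coverage through dual variables, and arXiv:2612.41595 studies the variance of cross-validation.

We solve the problem, up to logarithms, for the unmodified estimator of Wang and Zou in the Gaussian setting described in the abstract. The case $K=1$ is the estimator of Lu and Su. The answer is governed by
$$\kappa=(1+p/K^2)^{1/3},$$
where $p$ is the dimension of the largest candidate. JMA is optimal for the excess error when the oracle excess error is well above $\kappa/n$. Below that level it can lose a power of $n$, although selection by the same criterion has a remainder of order $1/n$ for every $K$. Compositing therefore has a second benefit. It reduces the noise of the jackknife criterion, and this can change the rate of convergence.

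Section 2 describes the model and the estimator. Section 3 states the two theorems, Section 4 gives examples, and Section 5 concludes. The assumptions, lemmas and proofs are in the Appendices.

## 2 Model framework and estimator

### 2.1 Composite quantile regression

The sample $\mathcal D_n$ consists of $n$ independent copies of $(x,y)$, where
$$y=x^T\beta+\varepsilon .$$
The vector $x$ has countably many independent standard normal coordinates, $\beta\in\ell^2$, and $\varepsilon$ is independent of $x$. Let $b_k$ be the $\tau_k$ quantile of $\varepsilon$, for $\tau_1<\dots<\tau_K$. Write $\rho_k(e)=e(\tau_k-\mathbf 1\{e\le0\})$.

### 2.2 Model averaging estimator

Candidate $m\in\{1,\dots,M\}$ uses a set $J_m$ of $p_m\ge1$ regressors, and $p=\max_mp_m$. It is *correct* if $\beta$ vanishes outside $J_m$. Its estimator $(\hat b_{1m},\dots,\hat b_{Km},\hat\beta_m)$ minimizes
$$\sum_{i=1}^n\sum_{k=1}^K\rho_k(y_i-b_k'-x_i^T\beta')$$
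over $b'\in\mathbb R^K$ and $\beta'$ supported on $J_m$. Ties are broken by taking the lexicographically smallest minimizer. For $w$ in the unit simplex $\mathcal W$, put $\hat b_k(w)=\sum_mw_m\hat b_{km}$ and $\hat\beta(w)=\sum_mw_m\hat\beta_m$.

## 3 Weight selection and asymptotic properties

### 3.1 Leave-one-out criterion

A superscript $(-i)$ means that observation $i$ is deleted. The JMA weight $\hat w$ is any minimizer over $\mathcal W$ of
$$CV(w)=\frac1{nK}\sum_{i,k}\rho_k\big(y_i-\hat b_k^{(-i)}(w)-x_i^T\hat\beta^{(-i)}(w)\big).$$
Jackknife selection uses a minimizer $\hat w^{\rm sel}$ over the set $\mathcal W_0$ of vertices of $\mathcal W$. Both are judged by the excess composite prediction error
$$\mathcal E(w)=\frac1K\sum_k\mathrm E\big\{\rho_k(y-\hat b_k(w)-x^T\hat\beta(w))-\rho_k(\varepsilon-b_k)\mid\mathcal D_n\big\}.$$
This is nonnegative, and it is finite without any moment condition on $\varepsilon$.

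### 3.2 The regret of the jackknife weights

Write $L=\log n$. Assumptions 1–3 are stated in Appendix A. Besides the Gaussian design, they require bounded $\|\beta\|$, a positive Lipschitz error density, separated interior levels, polylogarithmically many nested sequences, and $K^2p\le n^{1-\gamma}$.

**Theorem 3.1.** *Under Assumptions 1–3 there is a constant $C$ such that, for large $n$ and with probability at least $1-n^{-10}$,*
$$\mathcal E(\hat w)\le\Big(1+\frac1L\Big)\inf_{w\in\mathcal W}\mathcal E(w)+L^C\frac{\kappa}{n},\tag{3.1}$$
$$\mathcal E(\hat w^{\rm sel})\le\Big(1+\frac1L\Big)\min_{w\in\mathcal W_0}\mathcal E(w)+\frac{L^C}{n}.\tag{3.2}$$

*Proof.* See Appendix E.

**Theorem 3.2.** *Under Assumptions 1–3 there are constants $C$ and $C_1$ with the following property, and $C_1$ does not depend on the exponent $a_0$ in Assumption 3. Suppose that some correct candidate has $p$ regressors and another has $p_0\le\kappa L^{-3C}$ regressors.*

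*(i) For large $n$, with probability at least $L^{-C}$,*
$$\mathcal E(\hat w)\ge L^{-C}\frac\kappa n\qquad\text{and}\qquad\inf_{w\in\mathcal W}\mathcal E(w)\le\mathcal E(\hat w^{\rm sel})\le L^C\frac{p_0}n.\tag{3.3}$$

*(ii) If also $\beta=0$ and at least $L^{C_1}$ candidates of dimension $p$ are pairwise disjoint, then (3.3) holds with probability tending to one.*

*Proof.* See Appendix F.

**Remark 1.** By (3.1), $\mathcal E(\hat w)/\inf_w\mathcal E(w)\to1$ in probability if $n\inf_w\mathcal E(w)/(\kappa L^C)\to\infty$ in probability. This threshold is sharp up to logarithms. Indeed, in Theorem 3.2(ii) let $p_0$ be the smallest dimension, chosen anywhere between a large power of $L$ and $\kappa L^{-3C}$. By (3.3) and (E.4), the oracle error is $p_0/n$ up to logarithms, and the ratio tends to infinity.

**Remark 2.** If $K\ge\sqrt p$, then $\kappa\le2^{1/3}$ and the remainder in (3.1) is $1/n$ up to logarithms. Theorem 3.2 with $p_0=1$ shows that such a remainder requires $K\ge\sqrt p/L^{O(1)}$.

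**Remark 3.** Here is an informal account of the exponent when $K^2\le p$. A CQR fit interpolates $p+K$ observations. Suppose that a new observation releases $\nu$ of them. Their dual slacks are of order at least $\nu/p$, and their new residuals are of order at least $\nu/(nK)$. Releasing them therefore costs at least $\nu^3/(pnK)$. The new observation gains about $\nu^{3/2}/n$. Hence $\nu\approx(pK)^{2/3}$, and the fit moves by $\Delta=\sqrt{\kappa p}/n$.

The criterion inherits noise of size $\Delta$. Selection is unaffected, because $\Delta\ll p/n$. But a small weight $t$ on a large model costs $t^2p/n$ and picks up noise $t\Delta$. Balancing the two gives $\kappa/n$. Cubic costs of near-optimal solutions also appear in combinatorial optimization (Aldous and Percus, 2003).

## 4 Examples

### 4.1 Slowly decaying coefficients

Let $J_m=\{1,\dots,m\}$ and $\beta_j=j^{-\alpha}$ with $\alpha>1/2$. By (E.4), $n\inf_w\mathcal E(w)\ge n^{1/(2\alpha)}/L^{O(1)}$ with probability tending to one. If $\alpha\le3/2$, Theorem 3.1 gives excess-error optimality for all $K$ and $p$ allowed by Assumption 3. The case $\alpha=1$ is the untruncated, homoscedastic version of the first simulation design of Wang and Zou (2019).

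### 4.2 Large redundant candidates

Let $\beta=0$, let $K$ be fixed, and let $p=\lfloor n^{1/5}\rfloor$. Take one candidate with a single regressor and $\lceil L^{C_1}\rceil$ disjoint candidates with $p$ regressors each. The growth condition $MK^2p^2\log n/n\to0$ of Wang and Zou holds. Nevertheless, with probability tending to one,
$$\mathcal E(\hat w)/\mathcal E(\hat w^{\rm sel})\ge n^{1/15}/L^{O(1)}.$$
With $K=\lceil\sqrt p\,\rceil$ and the same candidates, $\mathcal E(\hat w)\le L^{O(1)}/n$. By (E.4), the contrast also holds for $\|\hat\beta(\hat w)-\beta\|^2$, so it is not caused by the change of loss. For fixed $K$ and $p$ of order $n^{1-\gamma}$, the ratio grows to $n^{(1-\gamma)/3}/L^{O(1)}$.

## 5 Conclusions

Under Assumptions 1–3, the worst-case remainder for jackknife weights is $(1+p/K^2)^{1/3}/n$, up to logarithms. The number of levels should therefore be chosen with the largest candidate in mind.

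We have not treated non-Gaussian designs or heteroscedastic errors, and we have not optimized the logarithms. For a single nested sequence, our lower bound holds with probability at least $L^{-C}$, and hence in expectation up to logarithms. We obtain probability tending to one only with several sequences.

## Appendix A. Assumptions and lemmas

**Assumption 1.** The model of Section 2.1 holds with $\|\beta\|\le C_0$. The density $f$ of $\varepsilon$ does not depend on $n$, and it is positive and Lipschitz on $\mathbb R$.

**Assumption 2.** For some $c_0>0$, we have $c_0\le\tau_k\le1-c_0$ and $\tau_{k+1}-\tau_k\ge c_0/K$.

**Assumption 3.** For some $\gamma\in(0,1)$ and $a_0\ge0$, we have $K^2p\le n^{1-\gamma}$, and the distinct sets $J_m$ can be split into at most $L^{a_0}$ chains under inclusion.

**Remark 4.** Normal, Laplace and Cauchy errors are all allowed. For a single chain, Gram–Schmidt reduces any nondegenerate centered Gaussian design to the one above. The proofs allow ties to be broken lexicographically in any fixed linear coordinates.

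**Conventions.** The constants $c$ and $C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if, for every $A$, it fails with probability at most $\exp(-L^A)$ for large $n$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $A$ there is a $C$ such that
$$\mathrm P(|X|>L^CY)\le\exp(-L^A)\quad\text{for large }n,$$
uniformly in all indices and parameters. We use three elementary consequences.

- Such bounds survive unions over $\exp(L^{O(1)})$ events.
- By Markov's inequality, they hold conditionally on any $\sigma$-field, outside an event of similarly small probability.
- Suppose that $Y\ge n^{-C}$ is deterministic and $X$ is subexponential with scale $n^{O(1)}$. Then $\|X\|_q\le L^{O(1)}Y$ for $q=L^A$, and the bound survives conditional expectation and averaging over a parameter.

When taking moments, we replace a CQR estimation error by zero if it leaves a large fixed ball. By Lemma A.2 this changes nothing w.o.p.

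The first lemma is an $L_q$ form of the inequality of Bousquet, Klochkov and Zhivotovskiy (2020), and we use their proof.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N$ be functions of independent variables $Z_1,\dots,Z_N$, with $\mathrm E(\xi_i\mid Z_j,\,j\ne i)=0$. Let $q\ge2$ and $\|\xi_i\|_q\le\mu_1$. Suppose that resampling any one $Z_j$ with $j\neq i$ changes $\xi_i$ by at most $\mu_2$ in $L_q$. Then*
$$\Big\|\sum_i\xi_i\Big\|_q\le\sqrt{qN}\,\mu_1+2qN\lceil\log_2N\rceil\mu_2.$$

### Notation for one candidate

Lemmas A.2–A.5 and their proofs concern a single candidate. In them, $p$ is its dimension, $\kappa=(1+p/K^2)^{1/3}$, and $x_i\in\mathbb R^p$ contains its regressors. The symbols $\varepsilon_i$, $f$ and $b_k$ refer to its own error, which includes the omitted signal and is independent of $x_i$.

This density is a Gaussian convolution of the original one. Uniformly over candidates, it is therefore Lipschitz, bounded, and bounded below on compact sets. The $b_k$ are bounded and $c/K$-separated. All the lemmas also apply after a bounded number of observations have been deleted.

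Let $\theta=(d,\delta)\in\mathbb R^K\times\mathbb R^p$ denote the deviation from the true intercepts and slope, and let $\hat\theta$ be its CQR value. Put
$$z_{ik}^T\theta=d_k+x_i^T\delta,\qquad|\theta|_*=\|d\|_1/K+\|\delta\|,\qquad|\theta|_\infty=\|d\|_\infty+\|\delta\|,$$
$$e_{ik}=\varepsilon_i-b_k,\qquad\psi_{ik}=\tau_k-\mathbf 1\{e_{ik}\le0\},\qquad\varphi_i=(\psi_{ik})_{k\le K},\qquad\Delta=\sqrt{\kappa p}/n.$$
Let $\psi_i$, $\bar f$ and $\bar\tau$ be the averages over $k$ of $\psi_{ik}$, $f(b_k)$ and $\tau_k$. Knight's (1998) identity reads
$$\rho_k(e_{ik}-t)-\rho_k(e_{ik})=-\psi_{ik}t+B(e_{ik},t),\qquad B(e,t)=\int_0^t(\mathbf 1\{e\le s\}-\mathbf 1\{e\le0\})\,ds.$$
Here $B\ge0$, and
$$|B(e,t)-B(e,t')|\le|t-t'|\,\mathbf 1\{|e|\le|t|\vee|t'|\}.\tag{A.1}$$

Set $\omega=n^{-\gamma/4}/K$, so that $\sqrt{p/n}\le n^{-\gamma/4}\omega$ and $n\omega\ge n^{3\gamma/4}p$. The sets $I_k=\{i:|e_{ik}|<\omega\}$ are disjoint for large $n$. Call their members *near* and the other observations *far*. Define
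$$S=\sum_{\rm far}\psi_ix_i,\qquad S^{\rm near}=\sum_{\rm near}\psi_ix_i,\qquad V=\sum_{\rm far}\psi_i^2.$$
W.o.p., $|I_k|\asymp n\omega$, and at least $cn$ errors exceed $b_K+\omega$. The latter have $\psi_i=\bar\tau\ge c_0$, so $V\asymp n$.

Define the reduced objective
$$H(\theta;u,s)=\sum_k\sum_{i\in I_k}B(e_{ik},z_{ik}^T\theta)-\Big(u+\sum_i\varphi_i\Big)^Td-K(s+S^{\rm near})^T\delta.$$
Thus $H(\cdot\,;0,S)$ is the centered CQR objective with the terms $B$ outside the sets $I_k$ omitted. Let $\theta(u,s)=(d(u,s),\delta(u,s))$ be the lexicographically smallest minimizer of $H$ on $\{|\theta|_\infty\le1\}$. The function $G(u,s)=-K^{-1}\min_{|\theta|_\infty\le1}H(\theta;u,s)$ is convex, and $(d(u,s)/K,\delta(u,s))$ is a subgradient.

Given the errors and the near regressors, $S\sim N(0,VI_p)$. Shifting its mean by $g$ gives a likelihood ratio with second moment $\exp(\|g\|^2/V)$. Cauchy–Schwarz yields the following rule.

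> **Shift principle.** Let $g$ be independent of the sample, with $\|g\|^2\prec n^{1-\gamma/2}$. Any $\prec$ bound that involves the far regressors only through $S$ remains true with $S+g$ in place of $S$. The bounded quantity may also depend on $g$.

**Lemma A.2.** *Let $u$ be independent of the sample, with $\|u\|_\infty\prec1$. Then $\theta=\theta(u,S)$ satisfies*
$$|\theta|_\infty+\max_i|x_i^T\delta|\prec\sqrt{p/n},\qquad\Big\|\delta-\frac{S+S^{\rm near}}{n\bar f}\Big\|\prec(p/n)^{5/8}.$$
*Moreover, $\hat\theta=\theta(0,S)$ w.o.p.*

For $i\in I_k$, write $k(i)=k$, $z_i=z_{ik}$ and $\hat e_i=e_{ik}-z_i^T\theta$. Call $\theta=\theta(u,S)$ *regular* if $|\theta|_\infty<1$ and $|z_i^T\theta|\le\omega/4$ for all near $i$. By Lemma A.2 this holds w.o.p.

For a regular fit, let $\mathcal B=\{i\text{ near}:\hat e_i=0\}$. The vectors $z_i$, $i\in\mathcal B$, span $\mathbb R^{p+K}$, since otherwise $H$ would be constant on a segment centered at $\theta$. By continuity of the errors they almost surely form a basis. The first-order condition therefore gives unique multipliers $a_i\in\partial\rho_{k(i)}(\hat e_i)$ such that, for all $\eta$,
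$$H(\theta+\eta)-H(\theta)=\sum_{\rm near}\{\rho_{k(i)}(\hat e_i-z_i^T\eta)-\rho_{k(i)}(\hat e_i)+a_iz_i^T\eta\}.\tag{A.2}$$
For $i\in\mathcal B$, the *slack* $\ell_i$ is the distance from $a_i$ to the nearer endpoint of $[\tau_{k(i)}-1,\tau_{k(i)}]$.

Let $\mathcal F$ be generated by $u$, all the regressors, the sets $I_k$ and the far errors. Let $\mathcal G$ be generated by $\mathcal F$, $\theta$ and the signs of the $\hat e_i$.

**Lemma A.3.** *Let $u$ be as in Lemma A.2, and let $t>0$.*

*(i) Given $\mathcal G$, on the regular event, the nonzero $|\hat e_i|$ are independent. Their densities are at most $C/\omega$, and at least $c/\omega$ on $(0,\omega/2)$. Hence $\#\{i:0<|\hat e_i|\le t\}\prec1+nKt$.*

*(ii) If $u$ has independent standard Laplace coordinates, then $\#\{i\in\mathcal B:\ell_i\le t\}\prec1+(p+K)t$.*

**Lemma A.4.** *(i) For every $i$, $|\hat\theta-\hat\theta^{(-i)}|_*\prec\Delta$.*

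*(ii) Let $K^2\le p$, and let $u$ be fixed with $\|u\|_\infty\le1$. Let $g\sim N(0,vI_p)$ be independent of the sample, where $0\le v\le\min(p/K^2,n^{\gamma/2})$. Then*
$$|\theta(u,S+g)-\theta(0,S)|_*\prec(v^{1/3}+p^{-1/6})\Delta.$$

*(iii) If also $v\ge1$ and $\mu\in\mathbb R^p$ is a function of the sample, then*
$$|g^T\{\delta(0,S+g)-\mu\}|\prec v^{2/3}(pK)^{1/3}\|\delta(0,S+g)-\mu\|.$$

**Lemma A.5.** *Let $T=(nK)^{-1}\sum_{i,k}\psi_{ik}z_{ik}^T\hat\theta^{(-i)}$. There is a constant $C_2$ such that, if $\kappa\ge L^{C_2}$, then with probability tending to one*
$$\mathrm P(T\ge L^{-C_2}\Delta\mid\varepsilon_1,\dots,\varepsilon_n)\ge L^{-C_2}.$$

## Appendix B. Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** Martingale differences satisfy $\|\sum_lD_l\|_q^2\le q\sum_l\|D_l\|_q^2$ (Rio, 2009). Add zero terms until the number of variables is a power of two. Let $\xi_i^l$ be the conditional expectation of $\xi_i$ given $Z_i$ and all variables outside the dyadic block of length $2^l$ that contains $i$. Then $\xi_i^0=\xi_i$.

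The difference $\xi_i^l-\xi_i^{l+1}$ is a sum of $2^l$ martingale differences, each of norm at most $\mu_2$. Its norm is thus at most $\sqrt{q2^l}\mu_2$. Within one block of length $2^l$, these differences are independent and centered given the variables outside the block. Their sum has norm at most $q2^l\mu_2$.

Summing over blocks and over $l$ gives the second term of the bound. The remaining variables $\mathrm E(\xi_i\mid Z_i)$ are independent and centered, and they give the first term. ∎

**Proof of Lemma A.2.** Let $R=L^C\sqrt{p/n}$ with $C$ large. Fix $k$ and $(d_k,\delta)$ of norm at most $R$. The variable $B(e_{ik},z_{ik}^T\theta)\mathbf 1\{i\in I_k\}$ has mean
$$\tfrac12f(b_k)(d_k^2+\|\delta\|^2)+O(R^3).$$
The indicator has a negligible effect here, because $\omega/R\ge n^{\gamma/8}$. By (A.1), the $j$th moment of this variable is at most $C^jj!R^{j+1}$. Bernstein's inequality on an $n^{-4}$-net gives, uniformly in $k$ and on the ball,
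$$\Big|\sum_{i\in I_k}B(e_{ik},z_{ik}^T\theta)-\frac n2f(b_k)(d_k^2+\|\delta\|^2)\Big|\le\Xi,$$
where $\Xi\prec\sqrt{npR^3}+pR+nR^3\prec p(p/n)^{1/4}$.

The linear coefficient of $d_k$ in $H$ is $\prec\sqrt n$. For $\|\delta\|\le R/2$, convexity therefore confines each minimizing $d_k$ to $[-R/2,R/2]$. After minimization over $d$, the function $H/K$ is within $\Xi$ of
$$\tfrac n2\bar f\|\delta\|^2-(S+S^{\rm near})^T\delta+\text{constant}.$$
Since $\|S+S^{\rm near}\|\prec\sqrt{np}$, convexity places $\delta$ within $C\sqrt{\Xi/n}$ of the minimizer of this quadratic. This proves the expansion and the bound on $|\theta|_\infty$.

To bound $x_i^T\delta$, delete observation $i$. Let $\theta^+$ be the fit to the remaining sample with its far sum shifted by $2x_i$. When $\theta$ moves by $(\eta_d,\eta_\delta)$, the contribution of observation $i$ to $H/K$ changes by at most $\|\eta_d\|_\infty+|x_i^T\eta_\delta|$. Adding the optimality inequalities for $\theta$ and $\theta^+$ gives
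$$2x_i^T(\delta-\delta^+)\le\|d-d^+\|_\infty+|x_i^T(\delta-\delta^+)|.$$
Hence $x_i^T\delta\le x_i^T\delta^++\|d-d^+\|_\infty$. Without the shift, the fit would be independent of $x_i$, and we would have $|x_i^T\delta^+|+\|d^+\|_\infty\prec\sqrt{p/n}$. The shift principle preserves this bound. The shift $-2x_i$ bounds $-x_i^T\delta$ in the same way.

Finally, all $|z_{ik}^T\theta(0,S)|$ are less than $\omega$ w.o.p. The omitted terms $B$ then vanish in a neighborhood of $\theta(0,S)$. Being the lexicographically smallest minimizer of a convex function is a local property, so $\hat\theta=\theta(0,S)$. ∎

**Proof of Lemma A.3.** (i) We use the basis argument of Koenker and Bassett (1978). Given $\mathcal F$, the near $e_{i,k(i)}$ are independent, with densities of order $1/\omega$ on $(-\omega,\omega)$. Up to an additive constant, $H$ is $\sum_{\rm near}\rho_{k(i)}(e_{i,k(i)}-z_i^T\theta)$ plus an $\mathcal F$-measurable linear function.

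Fix a possible basis and its errors. They determine a point $\theta$ and whether it is regular. Whether this point is the chosen minimizer depends on the other errors only through their residual signs. Conditioning on $\mathcal G$ therefore restricts each of those errors separately to one side of $z_i^T\theta$. That side is an interval of length between $3\omega/4$ and $5\omega/4$, which gives the density bounds. The count follows from Chernoff's inequality, since there are $O(nK\omega)$ near observations.

(ii) Condition on the errors and the near regressors. We may assume that $V\asymp n$ and $\max_{\rm near}\|x_i\|^2\le n^{1-\gamma/2}$. A regular vertex with basis $\mathcal B$ is optimal exactly when
$$(u,KS)=c_{\mathcal B}-\sum_{i\in\mathcal B}a_iz_i,\qquad a_i\in[\tau_{k(i)}-1,\tau_{k(i)}],$$
for a fixed vector $c_{\mathcal B}$. In the interior of this parallelepiped it is the only minimizer. Given $\mathcal B$, the multipliers thus have a density on their cube proportional to $\exp\{-\|u\|_1-\|S\|^2/(2V)\}$. The derivative of its logarithm in $a_i$ is at most $1+|x_i^TS|/(KV)$ in absolute value.

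The event $\Omega=\{|x_i^TS|\le n\text{ for all near }i\}$ holds w.o.p. Choose $q=\lceil L^A\rceil$ members of $\mathcal B$, and condition on the other multipliers. On the resulting $q$-cube, each $x_i^TS$ varies by at most $qn^{1-\gamma/2}\le n$. If the cube meets $\Omega$, the conditional density is therefore at most $e^{Cq}$. So the probability that $\Omega$ holds and all $q$ slacks are at most $t$ is at most $(Ct)^q$.

On $\Omega$, the $q$th factorial moment of the count is consequently at most $\{Ct(p+K)\}^q$. By Markov's inequality, the count exceeds $2q+2eCt(p+K)$ with probability at most $e^{-q}$. ∎

## Appendix C. Proof of Lemma A.4

Let $U$ be a Laplace vector as in Lemma A.3(ii), independent of everything else. The reference fit is $\theta^\circ=\theta(U,S)$, with basis $\mathcal B$, residuals $\hat e_i$ and slacks $\ell_i$. We compare it with a fit $\theta'$ of either of two kinds:

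- $\theta'=\theta(u,S+g)$, where $\|u\|_\infty\le1$ and $g\sim N(0,vI_p)$ with $0\le v\le n^{\gamma/2}$.
- $\theta'$ is the untilted fit after one independent observation is added. In this case $g$ denotes its regressor and $v=1$.

Put $\eta=\theta'-\theta^\circ$, $I=\{i\in\mathcal B:z_i^T\eta\ne0\}$ and $\nu=|I|$. Then $\eta$ lies in the $\nu$-dimensional space
$$E_I=\{\eta:z_i^T\eta=0\text{ for all }i\in\mathcal B\setminus I\}.$$
We may assume that $\nu\ge1$. There are at most $n^\nu$ such spaces of dimension $\nu$. Let $\Phi(\eta)=H(\theta^\circ+\eta;U,S)-H(\theta^\circ;U,S)$. By (A.2),
$$\Phi(\eta)\ge\sum_{i\in\mathcal B}\ell_i|z_i^T\eta|+\sum_{{\rm near}\ i\notin\mathcal B}\big(\operatorname{sgn}(\hat e_i)z_i^T\eta-|\hat e_i|\big)_+.\tag{C.1}$$

**Step 1: the gain.** The collection of spaces $E_I$ is independent of $g$. Project $g$ on the slope components of each space. By chi-squared tail bounds and a union bound, all these projections have squared norm $\prec v\min(\nu,p)$. Optimality of $\theta'$ gives
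$$\Phi(\eta)\le(\|U\|_\infty+1)\|\eta_d\|_1+K|g^T\eta_\delta|\prec K\lambda|\eta|_*,\tag{C.2}$$
where $\lambda=1+\sqrt{v\min(\nu,p)}$.

**Step 2: curvature.** Consider the following property. For every level $k$, sign $\varsigma$ and unit vector $h$, at least $cn\omega$ indices $i\in I_k$ satisfy
$$\operatorname{sgn}(\hat e_i)=\varsigma\qquad\text{and}\qquad\varsigma x_i^Th\ge1.$$
This property is $\mathcal G$-measurable, and it holds w.o.p. Indeed, of order $n\omega$ indices in $I_k$ have $\varsigma e_{ik}\ge\omega/2$. They have the required residual sign when the fit is regular, and their regressors are independent standard normal vectors. The Vapnik–Chervonenkis inequality for half-spaces applies because $n\omega\ge n^{3\gamma/4}p$.

Condition on $\mathcal G$, and fix any $\eta$ with $|\eta|_*=R\le\omega/K$. The numbers $t_k=|\eta_{d,k}|+\|\eta_\delta\|$ have average $R$ and are at most $\omega$. Choose $\varsigma$ to match the sign of $\eta_{d,k}$. Then at least $cn\omega$ indices in $I_k$ have $\operatorname{sgn}(\hat e_i)z_i^T\eta\ge t_k$.

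By Lemma A.3(i), each of these independently has $|\hat e_i|\le t_k/2$ with probability at least $ct_k/\omega$. It then contributes at least $t_k/2$ to (C.1). The levels with $t_k\ge R/2$ satisfy $\sum t_k\ge KR/2$. Chernoff's inequality gives
$$\mathrm P\{\Phi(\eta)<cnKR^2\mid\mathcal G\}\le\exp(-cnKR).\tag{C.3}$$

For each $\nu$, take $R=L^C(\nu/K+\lambda)/n$ with $C$ large. Since $\nu\le p+K$, $v\le n^{\gamma/2}$ and $K^2p\le n^{1-\gamma}$, we have $R\le\omega/K$. W.o.p., $\Phi$ is $n^2$-Lipschitz for $|\cdot|_*$. Each sphere $\{\eta\in E_I:|\eta|_*=R\}$ has an $n^{-5}R$-net with at most $n^{6\nu}$ points. Since $nKR\ge L^C\nu$, a union bound in (C.3) gives $\Phi\ge cnKR^2$ on all these spheres at once.

By convexity, $\Phi(\eta)\ge cnKR|\eta|_*\ge cL^CK\lambda|\eta|_*$ for $\eta\in E_I$ outside the sphere. For large $C$ this contradicts (C.2). Therefore the actual displacement satisfies
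$$|\eta|_*\prec(\nu/K+\lambda)/n.\tag{C.4}$$

**Step 3: the number of released observations.** For $i\in I$, the quantity $|z_i^T\eta|$ is a nonzero absolute residual of $\theta'$. Apply Lemma A.3(i) to $\theta'$, using the shift principle when needed. Apply Lemma A.3(ii) to $\theta^\circ$, and take a union bound over the values of $\nu$. Either $\nu\le L^C$, or at least half of the indices in $I$ satisfy both
$$|z_i^T\eta|\ge\frac{\nu}{L^CnK}\qquad\text{and}\qquad\ell_i\ge\frac\nu{L^C(p+K)}.$$
Inserting these bounds in (C.1), and using (C.2) and (C.4), gives
$$\nu^3\prec(p+K)(K\lambda\nu+K^2\lambda^2).\tag{C.5}$$

**Step 4: conclusion.** If $K^2\ge p$ and $v\le1$, then (C.4) and $\nu\le p+K$ already give $|\eta|_*\prec\sqrt p/n$.

Suppose instead that $K^2\le p$ and $v\le p/K^2$. Since $\lambda\le1+\sqrt{v\nu}$, (C.5) gives
$$\nu\prec(pK)^{1/2}+(pK)^{2/3}v^{1/3}+(pK^2)^{1/3}+K(pv)^{1/2}\le C(pK)^{2/3}(v^{1/3}+p^{-1/6}).\tag{C.6}$$
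Also $\sqrt{v\nu}\le vK+\nu/K$ and $vK\le p^{2/3}K^{-1/3}v^{1/3}$. Since $\Delta\asymp p^{2/3}K^{-1/3}/n$, (C.4) yields $|\eta|_*\prec(v^{1/3}+p^{-1/6})\Delta$.

These bounds also apply to $\theta'=\theta(0,S)$, with $v=0$. The triangle inequality proves (i) and (ii).

For (iii), the vector $\delta(0,S+g)-\mu$ lies in the span of $\delta^\circ-\mu$ and the slope components of $E_I$. These enlarged spaces also form a collection independent of $g$. As in Step 1, the projection of $g$ has norm $\prec\sqrt{v(\nu+1)}$. Now use (C.6). ∎

## Appendix D. Proof of Lemma A.5

Here $K^2\le p$ and $p^{-1/6}\le C\kappa^{-1/2}$. Lemmas A.1, A.2 and A.4(i) give $T\prec\Delta$. Write $\delta(s)=\delta(0,s)$ for the full sample, and define
$$T'=\frac1n\sum_{\rm far}\xi_i,\qquad\xi_i=\psi_ix_i^T\delta(S-\psi_ix_i).$$

**Step 1: reduction to $T'$.** We show that
$$T-T'\prec(\kappa^{-1/2}+n^{-\gamma/4})\Delta.\tag{D.1}$$

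Consider first the slope terms $\psi_ix_i^T\hat\delta^{(-i)}$. For far $i$, the fits $\hat\delta^{(-i)}$ and $\delta(S-\psi_ix_i)$ differ only through the intercept tilt $\varphi_i$. Neither depends on $x_i$. By Lemma A.4(ii) with $v=0$, the slope term differs from $\xi_i$ by $O_\prec(p^{-1/6}\Delta)$.

For the $O(n^{1-\gamma/4})$ near terms, apply Lemma A.1 conditionally on the errors and the far regressors. We may take $\mu_1\prec\sqrt{p/n}$ and $\mu_2\prec\Delta$. Their contribution to $T$ is $O_\prec(\sqrt p/n+n^{-\gamma/4}\Delta)$, and $\sqrt p/n=\kappa^{-1/2}\Delta$.

The intercept part of $T$ is
$$\frac1{nK}\sum_i\varphi_i^T\hat d-\frac1{nK}\sum_i\varphi_i^T(\hat d-\hat d^{(-i)}).$$
The first term is $\prec\sqrt p/n$. The near indices contribute $O_\prec(n^{-\gamma/4}\Delta)$ to the second.

For a far index $i$, condition on $\varepsilon_i$ and put $g=\psi_ix_i$. For the rest of this step, $G$, $\theta$ and $S$ refer to the sample without $i$. Then $\hat\theta=\theta(\varphi_i,S+g)$ and $\hat\theta^{(-i)}=\theta(0,S)$ w.o.p. Computing
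$$G(\varphi_i,S+g)-G(0,S+g)-G(\varphi_i,S)+G(0,S)$$
in two orders gives
$$\frac1K\int_0^1\varphi_i^T\{d(t\varphi_i,S+g)-d(t\varphi_i,S)\}\,dt=\int_0^1g^T\{\delta(\varphi_i,S+tg)-\delta(0,S+tg)\}\,dt.$$
By Lemma A.4(ii) with $v=0$ and the shift principle, the left side equals $\varphi_i^T(\hat d-\hat d^{(-i)})/K+O_\prec(p^{-1/6}\Delta)$. At $t=0$, the right integrand is $\prec p^{-1/6}\Delta$, because $g$ is independent of the vector in braces. The shift principle extends this bound to each $t$. This proves (D.1), and hence $T'\prec\Delta$.

From now on, expectations are conditional on the errors. We discard an event of probability $o(1)$, so that the preceding bounds hold conditionally.

**Step 2: all covariances are nonnegative.** Clearly $\mathrm ET'=0$. For distinct far indices $i$ and $j$, put $S'=S-\psi_ix_i-\psi_jx_j$. Integrating over $x_i$ and $x_j$ gives
$$\mathrm E\xi_i\xi_j=\mathrm E\operatorname{tr}(A_iA_j),\qquad A_i=\mathrm E_x\{\psi_ix\,\delta(S'+\psi_ix)^T\},$$
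where $x\sim N(0,I_p)$. By Gaussian integration by parts, $A_i$ is $\psi_i^2$ times the Hessian of a Gaussian smoothing of the convex function $G(0,\cdot)$. It is therefore positive semidefinite, and $\mathrm E\xi_i\xi_j\ge0$.

Keep only the pairs with $\psi_i=\psi_j=\bar\tau$, of which there are at least $cn^2$. With $\bar\delta(s)=\mathrm E_x\delta(s+\bar\tau x)$, we obtain
$$\mathrm ET'^2\ge c\,\mathrm E\|\nabla\bar\delta(S')\|_F^2,\qquad S'\sim N(0,(V-2\bar\tau^2)I_p).$$

Let $g\sim N(0,vI_p)$ be independent of the sample, with $1\le v\le\min(p/K^2,n^{\gamma/2})$. On $\{\|s\|^2\le n^{1+\gamma/4}p\}$, the density of $S+g$ is at most twice that of $S'$. The complement is negligible, and $\|\nabla\bar\delta\|_F\le C\sqrt p$. Write $\operatorname{Var}_g$ for the trace of the covariance over $g$. The Gaussian Poincaré inequality now gives
$$\mathrm ET'^2\ge\frac cv\,\mathrm E\operatorname{Var}_g\bar\delta(S+g)-n^{-10}.\tag{D.2}$$

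**Step 3: the variance is large.** Lemma A.2 and the bound $\|S^{\rm near}\|\prec n^{-\gamma/8}\sqrt{np}$ give
$$S^T\delta(S)=\|S\|^2/(n\bar f)+O_\prec(n^{-\gamma/8}p).$$
By the shift principle, the same holds at $S+g$. Since $\mathrm E(g\mid S+g)=v(S+g)/(V+v)$,
$$\mathrm E\,g^T\delta(S+g)=\frac v{V+v}\,\mathrm E(S+g)^T\delta(S+g)\ge\frac{cvp}n.$$
Subtracting $\mu=\mathrm E_g\delta(S+g)$ from $\delta(S+g)$ does not change the left side. Lemma A.4(iii) and Cauchy–Schwarz therefore give
$$\{\mathrm E\operatorname{Var}_g\delta(S+g)\}^{1/2}\ge L^{-C}\frac{vp/n}{v^{2/3}(pK)^{1/3}}\ge cL^{-C}v^{1/3}\Delta.$$
On the other hand, Lemma A.4(ii) and the shift principle give
$$\{\mathrm E\|\bar\delta(S+g)-\delta(S+g)\|^2\}^{1/2}\le L^C\Delta.$$

These constants do not depend on $v$. Choose $v$ to be a power of $L$ large enough that the first bound is at least twice the second. This choice is admissible when $C_2$ is large. Then (D.2) gives $\mathrm ET'^2\ge L^{-C}\Delta^2$.

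Since $\mathrm ET'=0$ and $T'\prec\Delta$, we have $\mathrm ET'_+=\tfrac12\mathrm E|T'|\ge L^{-C}\Delta$. Using $T'\prec\Delta$ again gives $\mathrm P(T'\ge L^{-C}\Delta)\ge L^{-C}$, with a larger $C$. For $C_2$ large enough, (D.1) transfers this bound to $T$. ∎

## Appendix E. Proof of Theorem 3.1

We return to the notation of Section 2. Now $e_{ik}$, $\psi_{ik}$, $\psi_i$ and $\bar f$ refer to the true error, and $z_{ik}$ contains all the regressors. Define
$$\sigma_m=\|\beta_{J_m^c}\|,\qquad r_m=\sigma_m+\sqrt{p_m/n},\qquad\kappa_m=(1+p_m/K^2)^{1/3}.$$
Let $D_m=((\hat b_{km}-b_k)_k,\hat\beta_m-\beta)$. The error quantiles of candidate $m$ are within $C\sigma_m$ of the $b_k$. Lemmas A.2 and A.4 therefore give
$$|D_m|_\infty+|z_{ik}^TD_m^{(-i)}|\prec r_m,\qquad|D_m-D_m^{(-i)}|_*\prec r_m\sqrt{\kappa_m/n},\tag{E.1}$$
and $|D_m|_\infty\le C$ w.o.p.

For any $w\ge0$, put $D(w)=\sum_mw_mD_m$, $r(w)=\sum_mw_mr_m$ and $U_{ik}(w)=z_{ik}^TD^{(-i)}(w)$. On $\mathcal W$, Knight's identity gives
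$$CV(w)=CV_0-T(w)+Q(w),$$
where $CV_0$ does not depend on $w$, and
$$T(w)=\frac1{nK}\sum_{i,k}\psi_{ik}U_{ik}(w),\qquad Q(w)=\frac1{nK}\sum_{i,k}B(e_{ik},U_{ik}(w))\ge0.$$

For $D=(d,\delta)$, let $\|D\|^2=\|d\|^2/K+\|\delta\|^2$ and $\mathcal E[D]=K^{-1}\sum_k\mathrm EB(\varepsilon-b_k,d_k+x^T\delta)$. Then $\mathcal E(w)=\mathcal E[D(w)]$, and we use this formula for all $w\ge0$. The map $\mathcal E[\cdot]$ is 1-Lipschitz for $|\cdot|_*$. Since $f$ is bounded,
$$|\mathcal E[D]-\mathcal E[D']|\le C(\|D\|+\|D'\|)\|D-D'\|.$$
Since $\mathrm EB(\varepsilon-b_k,t)\ge c\min(t^2,1)$, we also have $\mathcal E[D]\asymp\|D\|^2$ when $|D|_\infty\le C$.

**Step 1: fixed weights.** Fix $w\ge0$ with $n^{-1/2}\le r(w)\le C$. Apply Lemma A.1 to the summands of $T(w)$, and to those of $Q(w)$ centered at $\mathcal E[D^{(-i)}(w)]$. By (A.1) and (E.1), we may take $\mu_1\prec r(w)$ and $\mu_2\prec\sum_mw_mr_m\sqrt{\kappa_m/n}$. Replacing $\mathcal E[D^{(-i)}(w)]$ by $\mathcal E(w)$ costs no more than the latter bound. Hence
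$$|T(w)|+|Q(w)-\mathcal E(w)|\prec\sum_mw_mr_m\sqrt{\kappa_m/n}\le r(w)\sqrt{\kappa/n}.\tag{E.2}$$
Since $T$ is linear and $M\le n$, the bound on $T$ holds simultaneously on $\mathcal W$.

**Step 2: all weights.** We use Maurey's sampling argument (Pisier, 1981). For $\Lambda$ equal to a suitable power of $L$, the following hold outside an event of probability $O(e^{-L^2})$:

- $|z_{ik}^TD_m^{(-i)}|\le\Lambda r_m$ and $\|D_m\|\le\Lambda r_m$ for all $i,k,m$.
- $\#\{i:|e_{ik}|\le t\}\le Cnt$ for all $k$ and all $t\ge n^{-1/2}$.

In particular, (A.1) gives $Q(w)\le C\Lambda^2r(w)^2$ on $\mathcal W$.

Given $w\in\mathcal W$, round $r(w)$ up to a multiple $\bar r$ of $n^{-2}$. Draw $N_0$ indices independently, with probabilities $w_mr_m/r(w)$. Form $w'$ by adding weight $\bar r/(N_0r_m)$ to candidate $m$ each time it is drawn. By the inequalities of Hoeffding and Chebyshev, some outcome satisfies
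$$\max_{i,k}|U_{ik}(w')-U_{ik}(w)|+\|D(w')-D(w)\|\le C\Lambda r(w)\sqrt{L/N_0}.$$
For this outcome, $Q$ and $\mathcal E$ each change by at most $C\Lambda^2r(w)^2\sqrt{L/N_0}$.

The vector $w'$ belongs to a deterministic set of at most $Cn^2M^{N_0}$ points. Take $N_0$ to be a large power of $L$, and apply (E.2) on this set. For any fixed $A$, we get a constant $C$ such that, outside an event of probability $O(e^{-L^2})$ and for all $w\in\mathcal W$,
$$\begin{aligned}|CV(w)-CV_0-\mathcal E(w)|&\le L^Cr(w)\sqrt{\kappa/n}+L^{-A}r(w)^2\\&\le2L^{-A}r(w)^2+L^{2C+A}\kappa/n.\end{aligned}\tag{E.3}$$

**Step 3: the errors of the candidates do not cancel.** We show that, simultaneously on $\mathcal W$,
$$r(w)^2\prec\|\hat\beta(w)-\beta\|^2+1/n\prec\mathcal E(w)+1/n.\tag{E.4}$$
Let $\zeta=(n\bar f)^{-1}\sum_i\psi_ix_i$. Given the errors, its coordinates are independent $N(0,\sigma^2/n)$ variables, with $\sigma^2\asymp1$ w.o.p.

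Let $\psi_{i,m}$ and $\bar f_m$ be the versions of $\psi_i$ and $\bar f$ for candidate $m$. Then $\mathrm E(\psi_{i,m}-\psi_i)^2+|\bar f_m-\bar f|\le C\sigma_m$. Both scores are independent of the regressors in $J_m$. Replacing $\psi_{i,m}/\bar f_m$ by $\psi_i/\bar f$ in Lemma A.2 thus costs
$$O_\prec\big(\sqrt{p_m/n}\,\sqrt{\sigma_m+1/n}\big)=O_\prec\big((p/n)^{1/4}r_m\big).$$
It follows that
$$\|\hat\beta_m-\beta-\pi_m\|\prec n^{-\gamma/8}r_m,\qquad\pi_m=\zeta_{J_m}-\beta_{J_m^c}.$$
Gaussian and chi-squared tail bounds give
$$\pi_m^T\pi_l=\Gamma_{ml}+O_\prec\Big(\frac{r_m+r_l}{\sqrt n}\Big),\qquad\Gamma_{ml}=\|\beta_{(J_m\cup J_l)^c}\|^2+\frac{\sigma^2|J_m\cap J_l|}n\ge0.$$

Group the candidates by chain and by the dyadic ranges of $p_m$ and $\sigma_m\vee n^{-1/2}$. There are $O(L^{a_0+2})$ groups, and $\Gamma_{ml}\ge cr_mr_l$ within each group. By Cauchy–Schwarz, $r(w)^2\le CL^{a_0+2}w^T\Gamma w$. Therefore
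$$r(w)^2\prec\|\hat\beta(w)-\beta\|^2+n^{-\gamma/4}r(w)^2+r(w)/\sqrt n.$$
Absorbing the last two terms proves (E.4).

**Step 4: conclusion.** Choose $A$ in (E.3) larger than the exponent in (E.4) by at least two. Then, for all $w\in\mathcal W$,
$$|CV(w)-CV_0-\mathcal E(w)|\le\mathcal E(w)/(3L)+L^C\kappa/n.$$
Since $CV(\hat w)\le CV(w)$, this proves (3.1).

At vertex $m$ we have $\kappa_m\le(2nr_m^2)^{1/3}$. The bound in (E.2) is then $O_\prec(r_m^{4/3}n^{-1/3})$. By Young's inequality, $r_m^{4/3}n^{-1/3}\le L^{-A}r_m^2+L^{2A}/n$. The same argument proves (3.2). ∎

## Appendix F. Proof of Theorem 3.2

Let $w^0$ be the vertex of the small correct candidate, and let $w^1$ be that of a correct candidate of dimension $p$. The condition on $p_0$ forces $\kappa\ge L^{3C}$, so Lemma A.5 applies when $C$ is large. With probability at least $L^{-C_2}/2$,
$$T(w^1)\ge L^{-C_2}\sqrt{\kappa p}/n.\tag{F.1}$$

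In part (ii), the statistics $T$ of the disjoint candidates are independent and identically distributed given the errors. Take $C_1=C_2+1$, which does not depend on $a_0$. Then, with probability tending to one, (F.1) holds for at least one of these candidates. Let $w^1$ denote its vertex.

On (F.1), consider $w=(1-t)w^0+tw^1$ with $t=L^{-A}\sqrt{\kappa/p}$. Appendix E gives $T(w^0)\prec p_0/n$. It also gives $Q(w)\le L^{O(1)}(p_0+t^2p)/n$ outside a negligible event. Thus, for a constant $C_3$ that does not depend on $A$,
$$CV(\hat w)-CV_0\le CV(w)-CV_0\le-L^{-A-C_2}\frac\kappa n+L^{C_3}\Big(\frac{p_0}n+L^{-2A}\frac\kappa n\Big).$$
Take $A=C_2+C_3+1$, and then take the constant $C$ of the theorem large. The right side is at most $-\tfrac12L^{-A-C_2}\kappa/n$.

On the other hand, $Q\ge0$ and (E.2) give
$$CV(\hat w)-CV_0\ge-T(\hat w)\ge-L^{O(1)}r(\hat w)\sqrt{\kappa/n}.$$
Hence $r(\hat w)^2\ge L^{-O(1)}\kappa/n$, with an expon that does not depend on $C$. Since $\kappa\ge L^{3C}$, (E.4) gives $\mathcal E(\hat w)\ge L^{-C}\kappa/n$ when $C$ is large enough.

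Finally, $\mathcal E(w^0)\prec p_0/n$, so (3.2) gives the remaining inequality in (3.3). The exceptional events used after (F.1) have total probability $O(n^{-10})$. ∎
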